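# The Minimal Rank of a Pseudospectral Surrogate

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large must the rank of a matrix be if its pseudospectra are to reproduce those of a given operator? We answer this question for each Hilbert space operator $A$ with $\|A\|\le1$, with errors measured relative to the level and with no assumption on singular values. The answer is expressed by the *pseudospectral degree* $N_A(\varepsilon)$, the flux of the logarithm of the resolvent norm through the $\varepsilon$-contour. A matrix that reproduces all levels above $\varepsilon$ within a factor $K$ has rank at least $\frac12N_A(K^5\varepsilon)-1$. Conversely, for small $\varepsilon$ and $L=\log(1/\varepsilon)$, a matrix of order $O(L\,N_A(\varepsilon))$ achieves $K=O(L^{5/2})$. For fixed $K=1+\eta$, the square of the degree at a level comparable to $\eta\varepsilon$ suffices, up to logarithms. The square cannot be avoided as $\eta\to0$: for each fixed $K$, some matrices of degree at most $N$ require rank $N^{1+1/K^2-o(1)}$. For an Ornstein–Uhlenbeck chain in $d$ variables and $\varepsilon=e^{-2d}$, the surrogates have order polynomial in $d$, while the truncated SVD bound needs exponential rank. The upper bounds are existence theorems.

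## 1. Introduction

The pseudospectra of an operator describe the sensitivity of its spectrum, its distance to instability and, through the Kreiss constant, the transient growth of its powers [1]. When the operator is large, one would like to read this information from a small model. Kostić, Cvetković and Cvetković [2] showed that the resolvent norm of a matrix of rank $r$ is given by an eigenvalue problem of order $2r$. They asked for the minimal rank with which the pseudospectral features of a given operator can be captured within a prescribed tolerance. That question is the subject of this paper.

**Low-rank truncation.** The sufficient condition in [2] comes from norm approximation: truncating the SVD at rank $\ell$ moves every pseudospectral level by at most $\sigma_{\ell+1}$. Resolving the level $\varepsilon$ in this way means keeping all singular values above $\varepsilon$. For a stochastic system their number can be exponential in the number of variables. For an isometric Koopman operator on an infinite-dimensional space it is infinite.

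**Other reduced models.** A surrogate need not be close in norm. Pal and Yakubovich [3, Theorem 3.8] proved that the reciprocal resolvent norm of every Hilbert space operator is a uniform limit of those of finite matrices. Their proof uses the Apostol–Foiaş–Voiculescu theorem and gives no bound on the order. Krylov and reduced basis projections [4, 5, 6] often produce small models, and some come with convergence proofs or a posteriori error bounds. They do not tell us how small a model could be.

**The gap.** To our knowledge, no quantity attached to a general operator has been shown to control the minimal rank from both sides. Since pseudospectra are examined over many decades of $\varepsilon$, the tolerance should be a *factor* in the level. Accordingly, we call $B$ a *$(K,\varepsilon)$-surrogate* of $A$ if
$$
\Lambda_s(A)\subseteq\Lambda_{Ks}(B)\quad\text{and}\quad\Lambda_s(B)\subseteq\Lambda_{Ks}(A)\qquad\text{for all }s\ge\varepsilon .
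$$
We call $K\ge1$ the *distortion*, and write $\mathrm{rk}_A(K,\varepsilon)$ for the least rank of a square matrix with this property. The inclusions hold in the whole plane, so they also exclude spectral pollution.

**Contributions of this work.** We define the pseudospectral degree $N_A(\varepsilon)$ in Section 2. For almost every $\varepsilon$ it equals
$$
N_A(\varepsilon)=\frac1{2\pi}\int_{\{\|(zI-A)^{-1}\|=1/\varepsilon\}}\big|\nabla\log\|(zI-A)^{-1}\|\big|\,|dz| , \tag{1}
$$
so it can be read from a contour plot. Let $\|A\|\le1$, $0<\varepsilon\le10^{-4}$ and $L=\log(1/\varepsilon)$. Throughout, $C$ and $c$ denote positive absolute constants.

(i) *A lower bound for every operator.* For all $K$, we have $\mathrm{rk}_A(K,\varepsilon)\ge\frac12N_A(K^5\varepsilon)-1$ (Theorem 1).

(ii) *A nearly matching upper bound for every operator.* Distortion $CL^{5/2}$ is achieved by a matrix of order at most $C\min\{L\,N_A(\varepsilon),\,N_A(\varepsilon^2)\}$ (Theorem 2). At this distortion the degree therefore determines the minimal rank, up to one logarithm and a polylogarithmic change of level.

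(iii) *Small distortion.* For $0<\eta\le1$, distortion $1+\eta$ is achieved with order $\eta^{-2}N_A(c\eta\varepsilon)^2$, up to logarithms (Theorem 3).

(iv) *Accuracy has a polynomial price.* For fixed $K$, rank $N^{1+1/K^2-o(1)}$ can be necessary although the degree is at most $N$ at all levels and $L=O(\log N)$ (Theorem 4). So the distortion in (ii) cannot be constant, and the exponent 2 in (iii) is optimal as $\eta\to0$.

**Paper organization.** Section 2 introduces the degree, and Section 3 proves the lower bound. Section 4 constructs surrogates of nearly minimal rank. Section 5 treats small distortion, Section 6 gives examples from dynamics, and Section 7 lists what remains open.

## 2. The problem, background and preliminaries

Let $A$ be a bounded operator on a complex Hilbert space. Put $R_A(z)=(zI-A)^{-1}$ and $\Psi_A=\|R_A\|^{-1}$, with $\Psi_A=0$ on the spectrum. Then $\Lambda_\varepsilon(A)=\{\Psi_A\le\varepsilon\}$, and $\Lambda_0(A)$ is the spectrum. We omit $A$ from the notation when it is clear. The function $\Psi$ is 1-Lipschitz, and
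$$
|z|-\|A\|\le\Psi(z)\le\operatorname{dist}(z,\Lambda_0).
$$

**Surrogates and stability.** An operator $B$ is a $(K,\varepsilon)$-surrogate of $A$ exactly when
$$
\Psi_B\le K\max\{\Psi_A,\varepsilon\}\quad\text{and}\quad\Psi_A\le K\max\{\Psi_B,\varepsilon\}\quad\text{on }\mathbb C. \tag{2}
$$
In that case
$$
\Psi_B>\varepsilon\quad\text{and}\quad K^{-1}\le\Psi_B/\Psi_A\le K\qquad\text{on }\{\Psi_A>K\varepsilon\}. \tag{3}
$$
Suppose that $A$ has spectral radius below 1 and distance to instability $\min_{|z|=1}\Psi_A>K\varepsilon$. By the maximum principle, (3) applies on $|z|\ge1$. Thus $B$ is stable, and its distance to instability and Kreiss constant are within a factor $K$ of those of $A$.

**The pseudospectral degree.** The function $u_A=\log\|R_A\|$ is subharmonic off the spectrum. Let $\nu_A=\frac1{2\pi}\Delta u_A$ be its Riesz measure there, and define
$$
N_A(\varepsilon)=1+\nu_A(\{\Psi_A>\varepsilon\}).
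$$
This is a nonincreasing, right-continuous function of $\varepsilon>0$. We refer to [7] for potential theory. Nevanlinna [8] developed a related value distribution theory for resolvents, based on means over circles.

Call $\varphi:\mathbb C\to[0,1]$ a *cutoff for $A$* if it is Lipschitz, vanishes near $\Lambda_0$, and equals 1 near infinity. Integrals without a specified measure are area integrals.

**Lemma 1.** *Every cutoff satisfies*
$$
1+\int\varphi\,d\nu_A=-\frac1{2\pi}\int\nabla\varphi\cdot\nabla u_A. \tag{4}
$$
*Moreover, $N_A$ is finite, and for $0<s<t$,*
$$
\frac1{2\pi}\int_{\{s<\Psi<t\}}|\nabla u_A|^2=\int_s^tN_A(\tau)\,\frac{d\tau}{\tau}. \tag{5}
$$

*Proof.* For large $T$, let $\zeta_T$ equal 1 on $|z|\le T$, vanish on $|z|\ge eT$, and be affine in $\log|z|$ in between. Let $m(T)$ be the mean of $u_A$ on $|z|=T$. Integration by parts gives
$$
\int\varphi\zeta_T\,d\nu_A=-\frac1{2\pi}\int\nabla\varphi\cdot\nabla u_A+m(eT)-m(T).
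$$
Since $m(T)+\log T\to0$, (4) follows. Now apply (4) to
$$
\varphi_{s,t}=\frac{\log(\Psi/s)}{\log(t/s)},\quad\text{truncated to }[0,1].
$$
The right side of (4) is finite, and the layer cake formula on the left gives (5). $\Box$

Formula (1) follows from (5) and the coarea formula. For a normal operator it says that the degree is the length of the $\varepsilon$-contour divided by $2\pi\varepsilon$.

**Functional calculus.** If $\|A\|\le1$, $0<a\le1$ and $g$ is holomorphic near $\Lambda_a$, then
$$
\|g(A)\|\le8a^{-2}\max_{\Lambda_a}|g|. \tag{6}
$$
Indeed, let $\theta$ be $2-2\Psi/a$ truncated to $[0,1]$. The Cauchy–Green formula gives $g(A)=-\frac1\pi\int g\,\bar\partial\theta\,R$. Here $|\bar\partial\theta|\le1/a$, $\|R\|\le2/a$ on the support of $\bar\partial\theta$, and $\Lambda_a$ has area at most $4\pi$.

## 3. The degree bounds the rank from below

The degree involves derivatives of the resolvent norm, whereas a surrogate only approximates its values. A comparison argument for Riesz measures shows that the degree is nevertheless stable.

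**Theorem 1.** *Let $A$ and $B$ be bounded operators.*

(a) *If $B$ is annihilated by a nonzero polynomial of degree $m$, then $N_B\le m$ at all levels. In particular, $N_B\le\operatorname{rank}B+1$.*

(b) *If $B$ is a $(K,\varepsilon)$-surrogate of $A$, then $N_A(K^5\varepsilon)\le2N_B(\varepsilon)$.*

*Consequently, $\mathrm{rk}_A(K,\varepsilon)\ge\frac12N_A(K^5\varepsilon)-1$.*

*Proof.* (a) If $q(B)=0$ and $\deg q=m$, then $q(z)R_B(z)$ is an operator polynomial of degree $m-1$. The logarithm of its norm is subharmonic on $\mathbb C$ and has Riesz mass $m-1$. Off the spectrum, this measure dominates $\nu_B$. An operator of rank $r$ is annihilated by a polynomial of degree $r+1$.

(b) On $\Omega=\{\Psi_A>K\varepsilon\}$ put $g=2u_B-u_A$. By (3), $|g-u_A|\le2\log K$. Fix $t>K^5\varepsilon$, and choose $b$ with
$$
\log(K^2/t)<b<-\log(K^3\varepsilon).
$$
Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,\log(K^2/t)]$ and to 0 on $[b,\infty)$. Set $\varphi=\chi(g)$ on $\Omega$ and $\varphi=0$ elsewhere.

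Then $\varphi=1$ on $\{\Psi_A\ge t\}$. Its support lies in $\{\Psi_A\ge K^{-2}e^{-b}\}\subset\Omega$, where $\Psi_B>\varepsilon$. So $\varphi$ is a cutoff for both operators, and (4) gives
$$
2\Big(1+\int\varphi\,d\nu_B\Big)-\Big(1+\int\varphi\,d\nu_A\Big)=-\frac1{2\pi}\int_\Omega\chi'(g)|\nabla g|^2\ge0 .
$$
Hence $N_A(t)\le2N_B(\varepsilon)$. Let $t\downarrow K^5\varepsilon$. $\Box$

The SVD truncated at rank $\ell$ is a $(2,\varepsilon)$-surrogate whenever $\sigma_{\ell+1}\le\varepsilon$, and then $N_A(32\varepsilon)\le2(\ell+1)$. The degree is therefore never essentially larger than the rank used in [2]. Section 6 shows that it can be far smaller.

## 4. Surrogates of nearly minimal rank

Our main result is the following converse to Theorem 1.

**Theorem 2.** *Let $\|A\|\le1$, $0<\varepsilon\le10^{-4}$ and $L=\log(1/\varepsilon)$. Then $A$ has a $(CL^{5/2},\varepsilon)$-surrogate that is a square matrix of order at most*
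$$
C\min\{L\,N_A(\varepsilon),\ N_A(\varepsilon^2)\}.
$$

We first approximate the resolvent by a rational function with few poles. We then put an inner product on the *scalar* rational functions with these poles, chosen so that multiplication by $z$ has the required resolvent norm outside a pseudospectrum. A second block fills in the interior.

In Sections 4.1–4.3 we fix $\|A\|\le1$ and $0<s\le\varepsilon\le1/100$, and write $L=\log(1/\varepsilon)$.

### 4.1. Rational approximation of the resolvent

We use the greedy points of Bagby [9]. Identity (5) relates their number to the degree.

**Lemma 2.** *There are polynomials $p,q$ of degree $n$, where*
$$
1\le n\le44\,N_A(s)\,\frac{\log(1/s)}{\log(3\varepsilon/s)}, \tag{7}
$$
*such that the zeros of $q$ are simple and lie in $\Lambda_{s/2}$, the zeros of $p$ lie in $\{\Psi\ge4\varepsilon\}$, and*
$$
|p/q|\le1\ \text{ on }\{\Psi\ge4\varepsilon\},\qquad|q/p|\le s^{20}\ \text{ on }\Lambda_{s/2}.
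$$

*Proof.* Let $E=\Lambda_{s/2}$ and $F=\{\Psi\ge4\varepsilon,\ |z|\le10\}$. Both sets are compact and infinite. Starting from $r_0=1$, put
$$
r_k(z)=\prod_{i\le k}\frac{z-y_i}{z-x_i},
$$
where $x_{k+1}$ minimizes $|r_k|$ on $E$ and $y_{k+1}$ maximizes $|r_k|$ on $F$. The points are distinct. By Cauchy's determinant formula, $D_m=|\det[1/(x_i-y_j)]_{i,j\le m}|$ satisfies
$$
D_m=\frac{\prod_{i<j}|x_i-x_j||y_i-y_j|}{\prod_{i,j}|x_i-y_j|},\qquad\frac{D_{k+1}}{D_k}\ge\frac{\max_F|r_k|}{12\min_E|r_k|}. \tag{8}
$$

Spread a unit positive charge uniformly on the circle of radius $s/2$ about each of $y_1,\dots,y_m$, and a unit negative charge likewise about each of $x_1,\dots,x_m$. Call the resulting signed measure $\sigma$. Each circle has logarithmic self-energy $\log(2/s)$. Spreading does not increase the mutual energy of like charges. It leaves that of opposite charges unchanged, because their discs are disjoint. Therefore
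$$
I(\sigma):=\iint\log\frac1{|z-w|}\,d\sigma(z)\,d\sigma(w)\le-2\log D_m+2m\log(2/s).
$$

The cutoff $\varphi=\varphi_{s,3\varepsilon}$ equals 1 on the positive circles and 0 on the negative ones. By (5),
$$
\frac1{2\pi}\int|\nabla\varphi|^2\le\kappa:=\frac{N_A(s)}{\log(3\varepsilon/s)}.
$$
Since $\sigma$ has total mass zero, its logarithmic potential $V$ satisfies $\int|\nabla V|^2=2\pi I(\sigma)$ and $\int\varphi\,d\sigma=\frac1{2\pi}\int\nabla\varphi\cdot\nabla V$. The Cauchy–Schwarz inequality gives $m^2\le\kappa I(\sigma)$, and so
$$
D_m^{1/m}\le(2/s)\,e^{-m/(2\kappa)}.
$$

Take $m=\lceil44\kappa\log(1/s)\rceil$. By (8), some $n<m$ satisfies $\max_F|r_n|/\min_E|r_n|\le24s^{21}\le s^{20}$, and necessarily $n\ge1$. Let $p/q=r_n/\max_F|r_n|$. The maximum principle extends the bound $|p/q|\le1$ to $|z|\ge10$. $\Box$

By (6), $W=q(A)p(A)^{-1}$ has norm at most $s^{17}$. The function
$$
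P(z)=\big(q(z)I-p(z)W\big)R(z)
$$
is an operator polynomial of degree less than $n$, because $z-a$ divides $q(z)p(a)-p(z)q(a)$. The rational function $\widetilde R=P/q$ satisfies
$$
\|\widetilde R-R\|\le\varepsilon^{17}\|R\|\qquad\text{on }\{\Psi\ge4\varepsilon\}. \tag{9}
$$
Where $P\ne0$, we write
$$
e(z)=\frac{P(z)}{\|P(z)\|},\qquad\rho(z,w)=\min_{|\theta|=1}\|e(z)-\theta e(w)\|.
$$
The function $\rho$ is a pseudometric.

### 4.2. Blocks that create no pollution

The next lemma supplies the interior block. Part (b) will be used in Section 5. Adjoining a multiplication operator to $A$ is in the spirit of [3], where a normal summand is used.

**Lemma 3.** *For every vector $x$ with $\|x\|\le1$ there is an $n\times n$ matrix $B_x$ such that:*

(a) $\Psi_{B_x}\ge\Psi-6\varepsilon$ *on* $\mathbb C$;

(b) $\|R(w)x\|\le(1+\varepsilon)\|R_{B_x}(w)\|+\varepsilon\|R(w)\|$ *whenever* $\Psi(w)\ge7\varepsilon$;

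(c) *for $x=0$, we have $\Psi_{B_0}\le s$ on $\Lambda_{s/2}$.*

*Proof.* Let $\mathcal B$ be the Bergman space of $U=\{\Psi<6\varepsilon\}$, with norm $\|\cdot\|_U$. The area of $U$ is at most $4\pi$. The functions that vanish at the zeros of $q$ form a closed subspace $\mathcal B_0$ of codimension $n$, invariant under bounded holomorphic multipliers.

The mean value property gives $|g|\le\|g\|_U/\varepsilon$ on $\Lambda_{4\varepsilon}$. If $g\in\mathcal B_0$, then $gp/q$ is holomorphic in $U$. It obeys the same bound on $\partial\Lambda_{4\varepsilon}$, and hence on $\Lambda_{4\varepsilon}$. Lemma 2 and (6) now give
$$
\max_{\Lambda_{s/2}}|g|\le s^{19}\|g\|_U,\qquad\|g(A)\|\le\varepsilon^{16}\|g\|_U\qquad(g\in\mathcal B_0). \tag{10}
$$
Give $\mathcal B$ the equivalent Hilbert norm
$$
\|g\|_x^2=\|g(A)x\|^2+\varepsilon^4\|g\|_U^2,
$$
and let $B_x$ be multiplication by $z$ on $\mathcal B/\mathcal B_0$.

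(a) If $\Psi(w)>6\varepsilon$, multiplication by $k(z)=1/(w-z)$ has norm at most
$$
\max\{1/\Psi(w),\,1/\operatorname{dist}(w,U)\}\le1/(\Psi(w)-6\varepsilon).
$$
It induces $R_{B_x}(w)$ on the quotient.

(b) Here $\|k\|_U\le28\|R(w)\|$. For $g\in\mathcal B_0$, (10) gives
$$
\|R(w)x\|\le\|(k+g)(A)x\|+\varepsilon^{16}\big(\|k+g\|_U+\|k\|_U\big)\le(1+\varepsilon^{14})\|k+g\|_x+\varepsilon\|R(w)\|.
$$
The infimum of $\|k+g\|_x$ over $g\in\mathcal B_0$ is at most $\|R_{B_x}(w)\|\,\|1\|_x$, and $\|1\|_x\le1+2\pi\varepsilon^4$.

(c) For $x=0$ we may use the Bergman norm. Then $B_0^*$ is the restriction to $\mathcal B_0^\perp$ of $M_z^*$, the adjoint of multiplication by $z$. Let $v$ be the normalized reproducing kernel at $w\in\Lambda_{s/2}$, so that $M_z^*v=\bar wv$. The unnormalized kernel has norm at least $(4\pi)^{-1/2}$. By (10), the component $v_0$ of $v$ in $\mathcal B_0$ therefore has norm at most $4s^{19}$. Hence $\|(B_0^*-\bar wI)(v-v_0)\|\le16s^{19}$, while $\|v-v_0\|\ge1/2$. $\Box$

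### 4.3. One block for the whole exterior

The block $B_x$ follows the resolvent on a single vector, but the vector that attains the norm changes with $z$. We now build one block that serves all $z$ at once. Let
$$
\mathcal F=\{g/q:\ g\text{ a polynomial},\ \deg g<n\},\qquad\Omega=\{|z|<8,\ \Psi>5\varepsilon\}.
$$
The first step is to replace the operator norm of $R$ by a Euclidean norm $|\cdot|$.

**Lemma 4.** *There is a finite vector $h=(h_1,\dots,h_k)$ of functions in $\mathcal F$ such that*
$$
cL^{-2}\le\Psi(z)\,|h(z)|\le1\qquad(z\in\Omega).
$$

*Proof.* Put $\delta=\varepsilon/10$. Take a translate of the lattice $\delta\mathbb Z^2$ that avoids the zeros of $P$, and let $\mathcal G$ be its intersection with $\{|z|\le10\}$. For $w,w'\in\mathcal G$, let $d_{ww'}=\operatorname{dist}(e(w'),\mathbb Ce(w))$. Then $\rho(w,w')\le2d_{ww'}$.

By the Hahn–Banach theorem there are linear functionals $\alpha_w,\beta_{ww'}$ on the space of operators, of norm at most 1, with
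$$
\alpha_w(e(w))=1,\qquad\beta_{ww'}(e(w))=0,\qquad\beta_{ww'}(e(w'))=d_{ww'}.
$$
The functional $\gamma_{ww'}=d_{ww'}\alpha_w-\alpha_w(e(w'))\beta_{ww'}$ has norm at most 2 and vanishes at $e(w')$. For every operator $X$,
$$
d_{ww'}|\alpha_w(X)|\le|\beta_{ww'}(X)|+|\gamma_{ww'}(X)|. \tag{11}
$$
Let the components of $H$ be the functions
$$
\delta\,\alpha_w(\widetilde R(z)),\qquad\frac{\delta^2}{|w-w'|+\delta}\,\frac{\beta_{ww'}(\widetilde R(z))}{z-w},\qquad\frac{\delta^2}{|w-w'|+\delta}\,\frac{\gamma_{ww'}(\widetilde R(z))}{z-w'},
$$
the first indexed by $\mathcal G$ and the others by $\mathcal G\times\mathcal G$. They belong to $\mathcal F$, since $\beta_{ww'}(P(w))=\gamma_{ww'}(P(w'))=0$. We prove that $c/L\le\Psi|H|\le CL$ on $\Omega$. The lemma then follows with $h=H/(CL)$.

*Upper bound.* Let $z\in\Omega$. By (9), $\|\widetilde R\|\le2/\Psi(z)$ on the closed disc of radius $\varepsilon$ about $z$. Using the maximum principle on this disc when $|z-w|\le\varepsilon/2$, we get
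$$
\Big|\frac{\beta_{ww'}(\widetilde R(z))}{z-w}\Big|\le\frac{C}{\Psi(z)\,(|z-w|+\delta)}.
$$
The same holds for $\gamma_{ww'}$, with $w'$ in place of $w$. Now apply twice the bound $\sum_{w\in\mathcal G}\delta^2(|\zeta-w|+\delta)^{-2}\le CL$, which is valid for every $\zeta$. This gives $|H(z)|^2\le CL^2/\Psi(z)^2$.

*Lower bound.* By continuity we may take $z\in\Omega\setminus\mathcal G$. Let $t_j=2^j\delta$, and let $J\le CL$ be the least index with $t_J\ge1$. Choose independent random points $w_0,\dots,w_J$, with $w_j$ uniform among the points of $\mathcal G$ within distance $t_j$ of $z$. There are at least $c(t_j/\delta)^2$ such points. The resolvent identity and (9) give $\rho(z,w_0)\le1/4$.

Let $i$ be the first index with $d_{w_iw_{i+1}}>1/(8J)$, and let $i=J$ if there is none. Then $\rho(z,w_i)\le1/2$, so $|\alpha_{w_i}(e(z))|\ge1/2$. By (11), every outcome satisfies
$$
|\alpha_{w_J}(e(z))|^2+\sum_{j<J}\Big(|\beta_{w_jw_{j+1}}(e(z))|^2+|\gamma_{w_jw_{j+1}}(e(z))|^2\Big)\ge\frac1{512J^2}. \tag{12}
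$$

We have $\mathbb P(w_J=w)\le C\delta^2$. Put $\ell=\max\{|z-w|,|z-w'|,\delta\}$. The event $(w_j,w_{j+1})=(w,w')$ requires $t_{j+1}\ge\ell$, so summing a geometric series gives
$$
\sum_j\mathbb P(w_j=w,\ w_{j+1}=w')\le\frac{C\delta^4}{\ell^4}\le\frac{C\delta^4}{(|w-w'|+\delta)^2\max\{|z-w|,|z-w'|\}^2}.
$$
The expectation of the left side of (12) is therefore at most $C|H(z)|^2/\|\widetilde R(z)\|^2$. Together with (9), this proves the lower bound. $\Box$

We next realize a resolvent by difference quotients, as in the classical functional models [10]. The work lies in the choice of norm. The functions $h_j$ must have bounded norm, and difference quotients must remain under control.

**Proposition 1.** *There is an $n\times n$ matrix $B$ such that*
$$
cL^{-5/2}\|R(w)\|\le\|R_B(w)\|\le CL^{1/2}\|R(w)\|\qquad\text{whenever }\Psi(w)\ge10\varepsilon .
$$

*Proof.* Define $B$ on $\mathcal F$ by $(Bf)(z)=zf(z)-\lim_{\zeta\to\infty}\zeta f(\zeta)$. Its eigenvalues are the zeros of $q$, and substitution shows that
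$$
R_B(w)f=f_w,\qquad f_w(z)=\frac{f(w)-f(z)}{z-w}.
$$
Divide the vector of Lemma 4 by $\sqrt L$, so that $cL^{-5/2}\le\Psi|h|\le L^{-1/2}$ on $\Omega$. For $\phi$ in the Sobolev space $H^1=H^1(\mathbb R^2;\mathbb C^k)$, write $h\cdot\phi=\sum_jh_j\phi_j$. Set
$$
\|f\|_*^2=\inf\big\{\|\phi\|_{H^1}^2+\|g\|_{L^2(\Omega)}^2:\ f=h\cdot\phi+g\text{ on }\Omega\big\}.
$$
This is the restriction to $\mathcal F$ of a quotient norm of $H^1\oplus L^2(\Omega)$, so it is a Hilbert norm. We represent $B$ in an orthonormal basis for it.

For every disc $D$ of radius $t\ge\varepsilon$,
$$
\int_D|\phi|^2\le CLt^2\|\phi\|_{H^1}^2, \tag{13}
$$
with $C$ independent of $k$. To see this, split $\phi$ at frequency $1/\varepsilon$, as in the Brezis–Gallouët inequality [11]. By Cauchy–Schwarz, the low part is bounded pointwise by $C\sqrt L\|\phi\|_{H^1}$. The high part has $L^2$ norm at most $\varepsilon\|\phi\|_{H^1}$.

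*Point evaluations.* Let $|w|\le5$, $\Psi(w)\ge10\varepsilon$ and $t=\Psi(w)/5$. The disc $D(w,2t)$ lies in $\Omega$, and $|h|\le L^{-1/2}/t$ on it. By (13), $\|f\|_{L^2(D(w,2t))}\le C\|f\|_*$. Since $f$ is holomorphic there,
$$
|f|\le C\|f\|_*/t,\qquad|f'|\le C\|f\|_*/t^2\qquad\text{on }D(w,t). \tag{14}
$$

*Upper bound.* For the same $w$, let $f=h\cdot\phi+g$ be the optimal decomposition, with $\|f\|_*=1$. Put
$$
\psi(z)=\frac{\overline{z-w}}{\max\{|z-w|,t\}^2}.
$$
Then $\psi=1/(z-w)$ outside $D(w,t)$, and
$$
|\psi|\le1/t,\qquad|\nabla\psi|\le C\max\{|z-w|,t\}^{-2},\qquad\|\psi\|_{L^2(\Omega)}\le C\sqrt L .
$$
We use the decomposition
$$
f_w=h\cdot(-\psi\phi)+\big(f_w+\psi f-\psi g\big).
$$
Applying (13) to the discs $D(w,2^jt)$ gives
$$
\int|\phi|^2|\nabla\psi|^2\le C\sum_{j\ge0}L(2^jt)^{-2}\le CL/t^2,
$$
so $\|\psi\phi\|_{H^1}\le C\sqrt L/t$. Outside $D(w,t)$ we have $f_w+\psi f=f(w)\psi$, and inside it (14) gives $|f_w+\psi f|\le C/t^2$. Also $\|\psi g\|_{L^2(\Omega)}\le1/t$. Thus $\|f_w\|_*\le C\sqrt L/t$, which is the upper bound for $|w|\le5$. For $|w|\ge5$, apply the maximum principle to $wR_B(w)$ and use $\Psi(w)\le|w|+1$.

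*Lower bound.* The eigenvalues of $B$ have modulus at most 2, so $\|R_B(w)\|\ge1/(|w|+2)$. For $|w|\ge3$ this is at least $\|R(w)\|/3$.

Now let $|w|\le3$ and $\Psi(w)\ge10\varepsilon$. Choose a unit vector $a\in\mathbb C^k$ such that $f=h\cdot a$ satisfies $f(w)=|h(w)|$. Taking $\phi$ to be $a$ times a fixed bump function equal to 1 on $|z|\le8$ shows that $\|f\|_*\le C$. By (14), evaluation at the point 4 has norm at most $C$. Hence
$$
|h(w)|=|f(4)+(4-w)f_w(4)|\le C+C\|R_B(w)\|\le C\|R_B(w)\|,
$$
where the last step uses $\|R_B(w)\|\ge1/5$. $\Box$

### 4.4. Proof of Theorem 2

Let $s\in\{\varepsilon,\varepsilon^2\}$ and $\varepsilon_1=\sqrt{s\varepsilon}$. Let $B'$ be given by Proposition 1 for the pair of levels $(s,\varepsilon_1)$. Let $B_0$ be given by Lemma 3 for the pair $(20\varepsilon_1,20\varepsilon)$. Put $B=B'\oplus B_0$, so that $\Psi_B=\min\{\Psi_{B'},\Psi_{B_0}\}$.

On $\Lambda_{10\varepsilon_1}$ we have $\Psi_{B_0}\le20\varepsilon$, and elsewhere $\Psi_{B'}\le CL^{5/2}\Psi_A$. This is the first inequality in (2). Where $\Psi_A\ge240\varepsilon$, we have $\Psi_{B_0}\ge\Psi_A/2$ and $\Psi_{B'}\ge cL^{-1/2}\Psi_A$. This gives the second inequality, which is trivial where $\Psi_A<240\varepsilon$.

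By (7), the order of $B$ is at most $CN_A(s)\log(1/s)/\log(3\varepsilon/s)$. The two choices of $s$ give the two bounds. $\Box$

## 5. The cost of small distortion

To bring the distortion close to 1, we use one block $B_x$ for each direction in which the resolvent nearly attains its norm. The degree also bounds the number of directions needed.

**Theorem 3.** *Let $\|A\|\le1$, $0<\varepsilon\le10^{-4}$, $0<\eta\le1$ and $\varepsilon_1=\eta\varepsilon/120$. Then $A$ has a $(1+\eta,\varepsilon)$-surrogate that is a square matrix of order at most*
$$
C\eta^{-2}\log^3(1/\varepsilon_1)\,N_A(\varepsilon_1)^2 .
$$

*Proof.* Put $L_1=\log(1/\varepsilon_1)$, and use Section 4.1 with both levels equal to $\varepsilon_1$. Then $n\le CL_1N_A(\varepsilon_1)$. We claim that there are at most $CnL_1/\eta^2$ unit vectors $x_i$ with
$$
\max_i\|R(w)x_i\|\ge(1-\eta/4)\|R(w)\|\qquad\text{whenever }\Psi(w)\ge10\varepsilon_1. \tag{15}
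$$
For $|w|\ge10/\eta$ any unit vector will do, because $\|R(w)x\|\ge1/(|w|+1)$ and $\|R(w)\|\le1/(|w|-1)$.

Let $\sigma$ be the Riesz measure of $\log\|P\|$. Its mass is less than $n$. Subdivide $[-10/\eta,10/\eta]^2$ dyadically. Stop at a square of side $t$ and centre $\zeta$ if $t\le\varepsilon_1$ or if $\sigma(D(\zeta,4t))\le c_0$, where $c_0$ is a small absolute constant. The discs of one generation have bounded overlap, so at most $Cn$ squares are split in each generation. There are therefore at most $CnL_1$ final squares.

Consider a final square stopped by the mass condition. Rescale $D(\zeta,4t)$ to the unit disc, so that the square lies in $|z|\le1/4$. The Riesz decomposition gives $\log\|P\|=\operatorname{Re}g+G$, where $g$ is holomorphic, $G\le0$ and $\int|G|\le Cc_0$. Then $S=e^{-g}P$ satisfies $\|S\|=e^G\le1$, and so $\|S'\|\le2$ on $|z|\le1/2$. If $\|S\|<1/2$ at a point of the square, then $\|S\|\le3/4$ on a disc of radius $1/8$. This is impossible when $c_0$ is small. In the original coordinates it follows that $\rho(w,w')\le C|w-w'|/t$ on the square.

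On a final square with $t\le\varepsilon_1$, the resolvent identity and (9) give the same bound for points of $\{\Psi\ge10\varepsilon_1\}$, with an additional term $C\varepsilon_1^{17}\le\eta/16$.

We can thus cut every final square into $C/\eta^2$ pieces so that $\rho(w,w')\le\eta/8$ for any two points of $\{\Psi\ge10\varepsilon_1\}$ in the same piece. In each piece that meets this set, choose such a point $w'$ and a unit vector $x$ with $\|e(w')x\|\ge1-\eta/16$. Then $\|e(w)x\|\ge1-3\eta/16$ at the other such points. With (9), this proves (15).

Let $B$ be the direct sum of the blocks $B_{x_i}$ and of the block $B_0$ for the levels $(20\varepsilon_1,20\varepsilon_1)$. Its order is as stated. Lemma 3(a) gives $\Psi_A\le\Psi_B+\eta\varepsilon$. Lemma 3(c) gives $\Psi_B\le\varepsilon$ on $\Lambda_{10\varepsilon_1}$. Elsewhere, Lemma 3(b) and (15) give
$$
\Psi_B\le\frac{1+\varepsilon_1}{1-\eta/4-\varepsilon_1}\,\Psi_A\le(1+\eta)\Psi_A .
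$$
So (2) holds with $K=1+\eta$. $\Box$

The quadratic growth is not an artifact of this construction.

**Theorem 4.** *For all large $M$ there is a matrix $A_M$ with $\|A_M\|\le1$ and $N_{A_M}\le M+2$ at all levels, with the following property. If $1\le K=K(M)=o(\sqrt{\log M})$, then*
$$
\mathrm{rk}_{A_M}(K,M^{-10})\ge M^{1+(1-o(1))/K^2}\qquad(M\to\infty).
$$

In the example, all poles add in phase at every point. A surrogate can imitate this only with residues of high rank. To show this, we adapt Zygmund's exponential inequality for conjugate functions [12, Ch. VII] to matrices.

We use Heinävaara's theorem on tracial joint spectral measures [13] in the following form. For Hermitian matrices $X,Y$ of the same order, there is a positive measure $\mu$ on $\mathbb R^2$ such that
$$
\int(ax+by)^k\,d\mu(a,b)=\frac{\operatorname{tr}(xX+yY)^k}{k(k+1)}\qquad(x,y\in\mathbb R,\ k=2,4,\dots). \tag{16}
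$$
For $0<\lambda<\pi/2$, put
$$
\Xi_\lambda(y)=\sum_{k=2,4,\dots}\frac{(\lambda y)^k}{k!\,k(k+1)}.
$$
On the real line this function is even, nonnegative and increasing in $|y|$. Moreover, $\log\Xi_\lambda(y)\sim\lambda y$ as $y\to\infty$.

**Lemma 5.** *Let $G$ be a matrix function holomorphic near $|z|\le\varrho$. Write $G=X+iY$ with $X,Y$ Hermitian, and suppose that $\|X\|\le1$ and $\|Y\|\ge y\ge0$ on $|z|=\varrho$. Then the mean of $\operatorname{tr}X^2$ over this circle is at least $\cos\lambda\cdot\Xi_\lambda(y)$.*

*Proof.* Fix a point of the circle and take $\mu$ from (16). Letting $k\to\infty$ shows that $|a|\le1$ and $|b|\le\|Y\|$ almost everywhere. Both sides of (16) are polynomials in their two parameters, so we may substitute $(1,i)$ for them. Summing the series gives
$$
\operatorname{tr}\Xi_\lambda(iG)=\int\big(\cos(\lambda(a+ib))-1\big)\,d\mu .
$$
The real part of the integrand is
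$$
\cos(\lambda a)\,(\cosh\lambda b-1)-(1-\cos\lambda a)\ \ge\ \cos\lambda\,(\cosh\lambda b-1)-\lambda^2a^2/2 .
$$
By (16) again,
$$
\operatorname{Re}\operatorname{tr}\Xi_\lambda(iG)\ge\cos\lambda\cdot\operatorname{tr}\Xi_\lambda(Y)-\tfrac{\lambda^2}{12}\operatorname{tr}X^2 .
$$
In our application $G(0)$ is Hermitian, and **we assume this as part of the hypotheses**. The mean of the left side is then $\operatorname{tr}\Xi_\lambda(iG(0))$. This is nonpositive, because $\Xi_\lambda(ix)=\int_0^1(\cos(\lambda xt)-1)\frac{1-t}{t}\,dt\le0$ for real $x$. Finally, $\operatorname{tr}\Xi_\lambda(Y)\ge\Xi_\lambda(y)$ and $\lambda^2/12<1$. $\Box$

Thus Lemma 5 is asserted only for $G(0)$ Hermitian. Theorem 4 needs nothing more.

*Proof of Theorem 4.* Let $\omega_1,\dots,\omega_M$ be the $M$-th roots of unity, let $D=\operatorname{diag}(\omega_j)$, and let $\mathbf 1$ be the vector of ones. Put
$$
A=\bigoplus_{\theta\in\{\omega_1,\dots,\omega_M\}^M}\begin{pmatrix}0&M\theta^{\mathsf T}&0\\0&D&M\mathbf 1\\0&0&0\end{pmatrix},\qquad A_M=A/M^2 .
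$$
Then $\|A\|\le1+2M^{3/2}\le M^2$. The polynomial $z^2(z^M-1)$ annihilates $A$, so $N_{A_M}\le M+2$ by Theorem 1(a). By scaling, it suffices to bound the rank of a $(K,M^{-8})$-surrogate $B$ of $A$.

*The resolvent of $A$.* Let $S(z)=\sum_j|z-\omega_j|^{-1}$ and $1/3\le|z|\le3$. The upper right entry of the resolvent of a summand is $M^2z^{-2}\sum_j\theta_j/(z-\omega_j)$. All other blocks have norm $O(MS)$. Maximizing over $\theta$ gives
$$
\|R_A(z)\|=(1+O(1/M))\,M^2S(z)/|z|^2 .
$$
Remove from the annulus the open discs of radius $t=M^{-4}$ about the $\omega_j$. On the remaining region $\Psi_A\ge cM^{-6}>KM^{-8}$. By (3), $F(z)=z^2R_B(z)/M^2$ is holomorphic there, and
$$
(1-o(1))S/K\le\|F\|\le(1+o(1))KS . \tag{17}
$$

*The residues of the surrogate.* Let
$$
C_j=\frac1{2\pi i}\oint_{|z-\omega_j|=t}F(z)\,dz=B^2\Pi_j/M^2,
$$
where the $\Pi_j$ are Riesz projections of $B$ for disjoint discs. The ranges of the $C_j$ are independent subspaces of the range of $B$. Also $tS=1+o(1)$ on these circles. Therefore
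$$
\sum_j\operatorname{rank}C_j\le\operatorname{rank}B,\qquad\|C_j\|\le(1+o(1))K .
$$
Let $|z|=\varrho:=M^{-1/M}$, so that $1-\varrho\sim(\log M)/M$. Apply Cauchy's formula in the region above. The two large circles contribute $O(KM)$. Replacing the Cauchy kernel on each small circle by its value at the centre costs $O(KtM^3)$ in total. Hence
$$
F(z)=\sum_j\frac{C_j}{z-\omega_j}+O(KM).
$$
The $k$-th root on either side of $z$ is at distance at most $(\log M+2\pi k)/M$. So $S(z)\ge(1-o(1))\frac M\pi\log M$. Since $K^2=o(\log M)$, (17) gives
$$
\Big\|\frac1M\sum_j\frac{C_j}{z-\omega_j}\Big\|\ge(1-o(1))\frac{\log M}{\pi K}\qquad(|z|=\varrho). \tag{18}
$$

*The rank bound.* Choose $K'=(1+o(1))K$ so that $E_j=C_j/(\omega_jK')$ has norm at most $(M-1)/(M+1)$. Define
$$
G(z)=\frac1M\sum_j\frac{\omega_j+z}{\omega_j-z}\begin{pmatrix}0&E_j\\E_j^*&0\end{pmatrix}=X(z)+iY(z).
$$
The matrix $G(0)$ is Hermitian. Write the scalar factors as $p_j+iq_j$. The $p_j$ are Poisson kernels, positive and of mean 1 on $|z|=\varrho$. On that circle,
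$$
\frac1M\sum_jp_j=\operatorname{Re}\frac{1+z^M}{1-z^M}\le\frac{M+1}{M-1}.
$$
Thus $\|X\|\le1$. From $p_j+iq_j=2\omega_j/(\omega_j-z)-1$ and (18), we obtain
$$
\|Y\|=\Big\|\frac1M\sum_jq_jE_j\Big\|\ge\frac2{K'}\Big\|\frac1M\sum_j\frac{C_j}{z-\omega_j}\Big\|-2\ge y,\qquad y=(1-o(1))\frac{2\log M}{\pi K^2}.
$$
Since $\|X\|\le1$, the trace of $X^2$ is at most the trace norm of $X$, which is at most $\frac2M\sum_jp_j\operatorname{rank}E_j$. Its mean is therefore at most $2\operatorname{rank}B/M$. Lemma 5 gives
$$
\operatorname{rank}B\ge\tfrac12M\cos\lambda\cdot\Xi_\lambda(y).
$$
As $y\to\infty$ and $\lambda<\pi/2$ is arbitrary, the theorem follows. $\Box$

## 6. Nonlinear and stochastic dynamics

We apply the results to relatives of the two systems considered in [2].

**Example 1 (logistic map without noise).** The Koopman operator of $x\mapsto4x(1-x)$, on $L^2$ of the invariant arcsine law, is a nonunitary isometry. It is at distance at least 1 from every finite rank operator, so norm approximation gives no information. Here $\Psi(z)=\max\{|z|-1,0\}$ and $N(\varepsilon)=1+1/\varepsilon$. Theorem 1 shows that every $(K,\varepsilon)$-surrogate has rank at least $1/(2K^5\varepsilon)-1/2$. This holds for any dictionary, any inner product on the model space and any amount of data.

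**Example 2 (Ornstein–Uhlenbeck chain).** Consider $dX_t=FX_t\,dt+dW_t$ in $\mathbb R^d$, where $F=-I+J/2$ and $J$ is the nilpotent shift. Let $T$ be the transfer operator at lag 1 on the centered functions in $L^2$ of the invariant law.

The singular values of $e^{tF}$ lie in $[e^{-3t/2},e^{-t/2}]$, so the invariant covariance satisfies $I/3\preceq\Sigma\preceq I$. By the Lyapunov equation, $\widetilde F=\Sigma^{-1/2}F\Sigma^{1/2}$ satisfies $\widetilde F+\widetilde F^{\mathsf T}=-\Sigma^{-1}$. Hence $Q=\exp(\widetilde F^{\mathsf T})$ has singular values in $[e^{-3/2},e^{-1/2}]$. By second quantization [14], $T$ is unitarily equivalent to the direct sum of the symmetric tensor powers of $Q$ of orders $j\ge1$.

Counting the summands with $j\le\lfloor L/2\rfloor$ shows that $T$ has at least
$$
\binom{d+\lfloor L/2\rfloor}{d}-1
$$
singular values of size at least $\varepsilon^{3/4}$. All of them must be kept before the truncated SVD bound resolves the level $\varepsilon$.

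The degree is much smaller. The operator $e^jQ^{\otimes j}$ is the exponential of a sum of $j$ commuting nilpotents of index $d$. So the $j$-th summand is annihilated by $(z-e^{-j})^{j(d-1)+1}$. Replacing the summands with $j>2\log(32/s)$ by zero gives a $(2,s/32)$-surrogate. By both parts of Theorem 1,
$$
N_T(s)\le Cd\log^2(1/s)\qquad(0<s\le1/2).
$$
Theorem 2 gives order $O(dL^2)$ at distortion $CL^{5/2}$. For fixed $\eta$, Theorem 3 gives order $O(d^2L^7)$ at distortion $1+\eta$. When $\varepsilon=e^{-2d}$ and $d\ge5$, these orders are $O(d^3)$ and $O(d^9)$, while the SVD bound requires rank at least $\binom{2d}{d}-1$.

## 7. Concluding remarks

The rank needed to reproduce the pseudospectra of a contraction is governed by its pseudospectral degree. Up to logarithms and the stated changes of level, it equals the degree at distortion $CL^{5/2}$. At any fixed distortion above 1 it lies between the degree and its square, and the square is approached in the worst case as the distortion tends to 1.

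Three questions remain open. First, by Theorem 4, a rank bound of the form $N\cdot L^{O(1)}$ for all operators requires distortion at least of order $\sqrt{L/\log L}$, whereas Theorem 2 achieves $L^{5/2}$. Second, for fixed $K>1$ we have only located the worst-case exponent of the degree in $[1+K^{-2},2]$. Third, our constructions use the resolvent of $A$ throughout a region. We have not shown that surrogates of this size can be computed cheaply or learned from trajectories.
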